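# Clamped Evidence and Nixon Diamonds in Symmetric Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric neural network ranks the truth assignments of its $n$ visible atoms, and receives evidence when some of them are clamped. We study what its global minima reveal when evidence is restricted to such conjunctions of literals. Real-valued rankings induce $2^{(n-O(1))2^n}$ preference orders. We show that they induce $2^{(n/2+O(\log n))2^n}$ behaviors under clamping, so the behaviors carry asymptotically half as many bits. Next we count Nixon diamonds: clampings that leave exactly two best worlds, which disagree on every free atom. The largest possible number is $\Theta(3^n/\sqrt n)$. Finally, the logarithm of the number of reasoners that obey the usual rationality postulates for clamped evidence lies between $\Omega(3^n/\sqrt n)$ and $O(3^n\sqrt{\log n/n})$. Some of these reasoners come from partial orders and yet disagree with every symmetric network, of any size, on $\Omega(3^n/\sqrt n)$ clampings.

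## 1. Introduction

In [Pinkas 91], a symmetric network is read as a world rank function (WRF), and inference is a search for worlds of least rank. Knowledge bases are compared by whether they have the same minima, the same preference order, or the same ranks up to a constant. The preference order is what must be preserved if the evidence may be an arbitrary propositional formula. The inference engine of that paper, however, needs additional wiring for such evidence. The evidence it accepts directly is a conjunction of literals, supplied by clamping units.

Our first objective is to find how much of a ranking can be observed through this interface. Our second is to measure two phenomena that appear in [Pinkas 91] as isolated examples. One is the Nixon diamond, in which two opposed conclusions are tied. The other is an example due to Geffner, in which four sensible answers to clamped evidence cannot come from a single ranking.

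These questions turn on the same objects: subcubes in which two opposite corners compete. Section 3 counts the behaviors of rankings. Sections 4–6 determine the maximum number of diamonds up to a constant factor. Section 7 counts the reasoners that are only required to be rational, and shows that almost none of them can be implemented by a network.

Throughout, ranks are finite, only the $n$ atoms may be clamped, and networks are assumed to reach global minima. Logarithms written $\log$ are to base 2, and all implied constants are absolute.

## 2. Reasoning with clamped evidence

A *world* is an element $x\in\{0,1\}^n$, and $|x|$ is its number of ones. For a set $S$ of atoms, $x^S$ is obtained by flipping the atoms of $S$. The *cube* $[x,S]$ consists of the worlds that agree with $x$ outside $S$. Its dimension is $|S|$, and $x,x^S$ are *opposite* in it. A *facet* of a cube is obtained by clamping one more atom. The $3^n$ cubes are the model sets of the consistent conjunctions of literals.

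A WRF is a function $f:\{0,1\}^n\to\mathbb R$, with lower ranks preferred. A network with quadratic energy $E$ and hidden units $h$ implements the WRF $f(x)=\min_hE(x,h)$. Every WRF has such an implementation [Pinkas 91].

DEFINITION **2.1** A *reasoner* $c$ assigns to every cube $C$ a nonempty set $c(C)\subseteq C$ of *best* worlds. It is *ranked* if it has the form $c_f(C)=\operatorname{argmin}_{x\in C}f(x)$ for a WRF $f$. It is *rational* if, for all cubes $C'\subseteq C$,

$$c(C)\cap C'\ne\emptyset\quad\Longrightarrow\quad c(C')=c(C)\cap C'. \tag{R}$$

Two WRFs $f,g$ are *clamp-equivalent* if $c_f=c_g$.

Condition (R) is the conjunction of the fifth and sixth revision postulates of [Katsuno, Mendelzon 91], restricted to conjunctions of literals. Every ranked reasoner satisfies it. Clamp-equivalence lies between preservation of preferences and preservation of minima.

OBSERVATION **2.1** *Two WRFs are clamp-equivalent iff, under every clamping, they give the same answer (true, false or unknown) to every atomic query.*

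Indeed, the answer about a free atom tells us which of the two corresponding facets meet $c_f(C)$. By (R), $c_f(C)$ is the union of the best sets of those facets. The answers therefore determine $c_f$, by induction on dimension. The converse is immediate.

DEFINITION **2.2** A world $x$ *owns* the set $S$, and the cube $[x,S]$, if $c([x,S])=\{x\}$. We then call $(x,S)$ an *owned pair*.

A cube has at most one owner. For a rational reasoner, a world that owns $S$ also owns every subset of $S$.

## 3. What clamping reveals about a ranking

The number of preference orders on the worlds, with ties allowed, is between $(2^n)!$ and $(2^n)^{2^n}$. Its logarithm is thus $(n-O(1))2^n$. Let $B(n)$ be the number of ranked reasoners.

**Theorem 1** *As $n\to\infty$,*

$$\frac n2-\log n-O(1)\ \le\ \frac{\log B(n)}{2^n}\ \le\ \frac n2+2\log(n+2).$$

*The lower bound holds already for WRFs without ties.*

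### 3.1. The lower bound

Let $M=\lfloor5n/4\rfloor$ and consider the WRFs

$$f(x)=\min(|x|,M-|x|)+\varepsilon(x),$$

where the numbers $\varepsilon(x)\in(0,1)$ are distinct. Call $x$ *central* if $2n/5\le|x|\le3n/5$. Fix $\varepsilon$ on the non-central worlds.

Let $x$ be central, with $|x|=j$. Its *markers* are the worlds $y\ge x$ (coordinatewise) with $|y|=M-j$. There are $r_j=\binom{n-j}{M-2j}$ markers, and for large $n$ none is central. In the cube with opposite corners $x,y$, the first term of $f$ equals $j$ at these corners and is at least $j+1$ elsewhere. The best world of this cube therefore reveals whether $\varepsilon(x)<\varepsilon(y)$.

The values at the markers divide $(0,1)$ into $r_j+1$ intervals. We may choose an interval for each central $x$ independently, and different choices give different reasoners. Hence

$$\log B(n)\ge\sum_{x\text{ central}}\log r_{|x|}.$$

The entropy bound for binomial coefficients gives

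$$\log\binom m{m/2+s}\ge m-\frac{4s^2}{m}-\log(m+1).$$

Here $m=n-j\ge2n/5$ and $|s|\le\frac32|j-n/2|+1$. For a uniformly random world, $j$ has mean $n/2$ and variance $n/4$, and the probability of being non-central is exponentially small. Averaging gives the lower bound.

### 3.2. The upper bound

DEFINITION **3.1** A *Nixon diamond*, or *diamond*, is a cube of positive dimension whose best worlds are exactly two opposite corners. The *score* $\sigma(x)$ is twice the number of cubes owned by $x$, plus the number of diamonds in which $x$ is best.

In a diamond every free atom is unknown, and clamping any one of them settles all the others.

**Lemma 1** *A ranked reasoner is determined by its scores.*

*Proof.* Let $c=c_f$. Call a set $W$ of worlds *closed* if every cube with a best world in $W$ is contained in $W$. The empty set is closed. We show how to enlarge a proper closed set using only the scores.

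Let $Q$ be nonempty and disjoint from $W$. Call a cube $C$ *$Q$-simple* if $C\setminus W$ is either one world of $Q$, or two worlds of $Q$ that are opposite in $C$. Since $W$ is closed, each such cube contributes exactly 2 to $\sum_{x\in Q}\sigma(x)$.

Call $Q$ *tight* if this sum equals twice the number of $Q$-simple cubes. Tightness depends only on $W,Q$ and $\sigma$. It holds iff every owned cube or diamond with a best world in $Q$ is $Q$-simple.

The worlds of largest rank outside $W$ form a tight set. To see this, take an owned cube or diamond in which one of them is best. Its non-best worlds have larger rank, so they lie in $W$. Its best worlds lie outside $W$ by closedness. In the same way, the worlds of largest rank in any tight set form a tight set.

Choose an inclusion-minimal tight set $Q$. Then $f$ is constant on $Q$, and so

$$c(C)=C\cap Q\qquad\text{whenever } C\subseteq W\cup Q\text{ and }C\not\subseteq W. \tag{1}$$

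We claim that $W\cup Q$ is closed. Suppose that $c(C)$ meets $Q$. Any two worlds of $c(C)$ are connected by a sequence of diamonds, consecutive ones sharing a best world. This follows by induction on Hamming distance: the cube spanned by the two worlds is either a diamond or contains a third best world closer to both. Tightness now gives $c(C)\subseteq Q$.

For $z\in C$, take $x\in c(C)$ nearest to $z$. Then $x$ owns the cube spanned by $x$ and $z$, so $z\in W\cup Q$ by tightness. This proves the claim.

Two WRFs with the same scores admit the same choices of $Q$ at every stage. Continuing until $W$ contains all worlds, (1) determines $c$ on every cube. ∎

Let $a(x)$ be the number of atoms whose flip strictly increases the rank of $x$. A set owned by $x$ consists of such atoms. So does the free set of a diamond of dimension at least 2 in which $x$ is best. Thus

$$1\le\sigma(x)\le2\cdot2^{a(x)}+n\le(n+2)2^{a(x)}.$$

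Each edge of the $n$-cube contributes at most 1 to $\sum_xa(x)$, so this sum is at most $n2^{n-1}$. There are at most $(n+1)^{2^n}$ functions $a$. For each there are at most $(n+2)^{2^n}2^{n2^{n-1}}$ score functions. Lemma 1 completes the proof of Theorem 1. ∎

### 3.3. Hidden units

Every WRF can be implemented exactly with $O(2^{n/2})$ hidden units, and this order is optimal [Anthony et al. 17]. In the worst case, preserving only the clamped behavior saves at most a constant factor.

COROLLARY **3.1** *For some WRF on $n$ atoms, every clamp-equivalent quadratic network has $\Omega(2^{n/2})$ hidden units, even with arbitrary real weights.*

*Proof.* The energy of a network with $N$ units is, up to a constant, a linear function of $\Phi(z)=(z_iz_j)_{i\le j}$. For each cube $C$, choose a state $z_C$ of least energy among those whose visible part lies in $C$. The vector $\sum_C\Phi(z_C)$ has at most $(3^n+1)^{N(N+1)/2}$ possible values.

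Suppose two networks give the same vector. Measured by the first energy, their chosen states have the same total. Each state chosen for the second network must then be optimal for the first as well. The two reasoners share a best world in every cube, so they coincide if both are single-valued.

Theorem 1 supplies $2^{\Omega(n2^n)}$ single-valued ranked reasoners. Implementing all of them with $N$ units requires $N^2=\Omega(2^n)$. ∎

## 4. Contested cubes

We now identify the cubes at which a rational reasoner has a choice to make.

DEFINITION **4.1** A cube $[x,S]$ with $S\ne\emptyset$ is *contested*, between $x$ and $x^S$, if every facet is owned by $x$ or by $x^S$. The pairs $(x,S)$ and $(x^S,S)$ are its two *claims*, and each is the *rival* of the other. A claim $(x,S)$ is a *defeat* if $x$ does not own $S$.

If $(x,S)$ is a claim of a rational reasoner, then $x$ owns every proper subset of $S$. Consequently, for fixed $x$, the sets $S$ for which $(x,S)$ is a defeat form an antichain. Every contested cube has at least one defeat. Every diamond is contested and has two.

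**Lemma 2** *Let $c$ be rational. If $C$ is contested between $x$ and $y$, then $c(C)$ is $\{x\}$, $\{y\}$ or $\{x,y\}$. If $C$ is not contested, every rational reasoner that agrees with $c$ on the proper subcubes of $C$ also agrees with it on $C$.*

*Proof.* Assume $C$ has positive dimension. Let $X$ be the set of worlds of $C$ that are best in every facet containing them. By (R), $c(C)\subseteq X$, which proves the first assertion.

Join two worlds of $X$ if they are not opposite. Joined worlds share a facet, so by (R) either both or neither lie in $c(C)$. This graph is a complete graph minus a matching. It is connected unless $X$ is an opposite pair $\{x,y\}$.

If another rational reasoner $c'$ agrees on the facets but differs on $C$, we therefore have $X=\{x,y\}=c(C)\cup c'(C)$. Applying (R) to $c$ or $c'$ shows that each facet is owned by $x$ or $y$. ∎

EXAMPLE **4.1** *Two camps.* Give penalty 1 to each assumption $X_i\leftrightarrow X_j$, $i<j$. The resulting WRF is

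$$f_0(x)=|x|(n-|x|).$$

It is quadratic and needs no hidden units.

Clamp $i$ atoms to false and $j$ to true, leaving $k\ge1$ free. By strict concavity, only the *bottom* world (all free atoms false) and the *top* world can be best. Their ranks differ by $j(n-j)-i(n-i)=(j-i)k$. So the bottom wins if $i>j$, the top wins if $j>i$, and the cube is a diamond if $i=j$.

The central trinomial coefficient counts the clampings with $i=j$, and at most $2^n$ of these have $k=0$. The number of diamonds is therefore

$$T_n=(1+o(1))\sqrt{\frac3{4\pi n}}\;3^n.$$

We shall prove that this order of magnitude cannot be exceeded. The usual bound on antichains of cubes does not apply, because diamonds can contain other diamonds. For instance, give $000$ and $111$ rank 0 and the other worlds rank 1. Both the whole cube and the edge $\{001,011\}$ are diamonds.

## 5. Two bounds on defeats

The plan is to charge each defeat $(x,S)$ to smaller cubes owned by $x$. This works unless many defeats charge the same cubes. If a cube owned by $x$ has few owned extensions, the antichain property limits the overlap. If the cubes of the rival have many owned extensions, those extensions restrict where the other defeats of $x$ can lie.

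In this section $c$ is rational, $n$ is sufficiently large, and $D$ is an integer with $\sqrt n\le D\le n^{2/3}$. Put

$$\lambda=D^2/n,\qquad H=\lfloor n/D\rfloor,\qquad u=\lceil n/3\rceil+32D.$$

Note that $1\le H\le\sqrt n\le D$. A cube or claim with free set $S$ is *in range* if $\big||S|-n/3\big|\le D$.

DEFINITION **5.1** An owned pair $(x,F)$ is *wide* if $x$ owns $F\cup I$ for at least $\binom uD$ sets $I$ of size $D$ disjoint from $F$. Otherwise it is *narrow*.

For a claim $(x,S)$ in range, choose $d$ uniformly from $\{D+1,\dots,D+H\}$, and then a uniform $d$-subset $J\subset S$. The claim is *confined* if $(x,S\setminus J)$ is narrow with probability at least $1/2$. Otherwise it is *expansive*.

Since $d>D$, this classification uses only cubes of dimension less than $|S|$.

We use two classical inequalities. The first is the Kruskal–Katona theorem in the form of [Lovász 79]: a family of $\binom wj$ sets of size $j$, with $w\ge j$ real, has at least $\binom w{j-1}$ subsets of size $j-1$. Writing $\partial\mathcal A$ for the family of these subsets, it follows for $1\le j\le u$ that

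$$\frac{|\partial\mathcal A|}{\binom u{j-1}}\ge\min\left(1,\frac{|\mathcal A|}{\binom uj}\right). \tag{2}$$

The second is the inequality of [Harris 60]: if $g,h$ are decreasing functions of a random set with independently chosen elements, then $\mathbb E[g]\,\mathbb E[h]\le\mathbb E[gh]$.

### 5.1. Confined defeats

**Lemma 3** *Let $\mathcal F$ be a set of confined defeats in range. Let $N$ be the number of cubes whose dimension lies between $|S|-H$ and $|S|$ for some $(x,S)\in\mathcal F$. Then $|\mathcal F|=O(ND/n)$.*

*Proof.* Each member of $\mathcal F$ distributes one unit of mass over the pairs $(x,S\setminus J)$, with the probabilities of Definition 5.1. Narrow pairs receive at least $|\mathcal F|/2$ in total.

Fix a narrow pair $(x,F)$ that receives mass, and put $s=|F|$. For $D<d\le D+H$, let $\mathcal I_d$ consist of the $d$-sets $J$ disjoint from $F$ with $(x,F\cup J)\in\mathcal F$. Put $\mathcal I_D=\emptyset$. For $j\ge D$, let $\mathcal A_j$ consist of the $j$-sets contained in a member of some $\mathcal I_d$, and put $\alpha_j=|\mathcal A_j|/\binom uj$.

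By the antichain property, $\mathcal A_j$ is the disjoint union of $\mathcal I_j$ and $\partial\mathcal A_{j+1}$. Thus (2) gives

$$\alpha_j\ge\frac{|\mathcal I_j|}{\binom uj}+\min(1,\alpha_{j+1})\qquad(D\le j\le D+H).$$

The world $x$ owns $F\cup I$ for every $I\in\mathcal A_D$, so narrowness gives $\alpha_D<1$. Inductively all $\alpha_j<1$, and summing yields

$$\sum_d\frac{|\mathcal I_d|}{\binom ud}\le\frac{|\mathcal A_D|}{\binom uD}.$$

Next,

$$\frac{\binom ud}{\binom{s+d}d}=\prod_{i=1}^d\frac{u-i+1}{s+i}.$$

Since $s+D\ge n/3-2D$, each factor with $i>D$ is at most $1+O(D/n)$. There are at most $H\le n/D$ such factors, so their product is $O(1)$. The mass received by $(x,F)$ is therefore

$$\frac1H\sum_d\frac{|\mathcal I_d|}{\binom{s+d}d}=O\!\left(\frac1H\cdot\frac{|\mathcal A_D|}{\binom{s+D}D}\right).$$

Divide this mass equally among the owned cubes $[x,F\cup I]$, $I\in\mathcal A_D$. These are among the $N$ cubes in the statement. Each determines its owner $x$ and arises from at most $\binom{s+D}D$ sets $F$, so it receives $O(1/H)$ altogether. Hence $|\mathcal F|=O(N/H)=O(ND/n)$. ∎

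### 5.2. Defeats with expansive rivals

**Lemma 4** *Let $\mathcal F$ be a set of defeats in range whose rivals are expansive. Then*

$$|\mathcal F|=O(\Gamma e^{-\lambda}3^n/D)$$

*with $\Gamma=D$. If $c$ is ranked and all members of $\mathcal F$ are claims of diamonds, the bound holds with $\Gamma=1$.*

*Proof.* Put

$$L=\lfloor D/20\rfloor,\qquad\theta=\frac{2D}n,\qquad\kappa=\frac n3-29D,\qquad\gamma=\frac{n/3-D}{\kappa}.$$

For large $n$ we have $L\ge D/21$, $\kappa\ge n/4$, $u\le n/2$ and $1<\gamma\le2$. Also $\gamma^{-1}\le e^{-84D/n}$, so

$$\gamma^{-L}\le e^{-4\lambda}. \tag{3}$$

For $(x,S)\in\mathcal F$ and subsets $V,I$ of the complement $\bar S$, define

$$b_{x,S}(V)=\Pr\big[x^S\text{ owns }(S\setminus J)\cup V\big],\qquad
\beta_{x,S}(I)=\sum_{V\subseteq I}\theta^{-|V|}b_{x,S}(V),$$

where $J$ is a uniform $2D$-subset of $S$. We drop the subscripts when the claim is fixed. Since $b(\emptyset)=1$, we have $\beta\ge1$. Both $b$ and $1/\beta$ are decreasing, and

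$$b(I)/\beta(I)\le\theta^{|I|}. \tag{4}$$

For $S\subseteq G$, write $w(S,G)=1/\binom{|G|}{|S|}$.

**Step 1.** We show that every $(x,S)\in\mathcal F$ satisfies

$$\sum_{I\subseteq\bar S,\ |I|\le2L}\frac{w(S,S\cup I)\,\gamma^{|I|}}{\beta(I)}\le3De^{2\lambda}. \tag{5}$$

Let $y=x^S$. For $0<t\le D/n$, write $Z(g)=\sum_{V\subseteq\bar S}g(V)t^{|V|}$.

Draw $J_0\subset S$ as in Definition 5.1, so that $|J_0|\le2D$. With probability at least $1/2$ the pair $(y,S\setminus J_0)$ is wide. In that case (2) shows that, for each $j\le D$, the world $y$ owns $(S\setminus J_0)\cup I$ for at least $\binom uj$ sets $I\subseteq\bar S\cup J_0$ of size $j$. The sum of $t^{|I|}$ over these sets is at least

$$\sum_{j\le D}\binom ujt^j\ge\tfrac12(1+t)^u.$$

The last inequality is Markov's, applied to a binomial variable of mean at most $ut\le D/2$.

Replacing $I$ by $I\cap\bar S$ preserves ownership, and the distinct sets obtained retain at least a fraction $(1+t)^{-2D}$ of this sum. Enlarging $J_0$ at random to a $2D$-subset of $S$ also preserves ownership. Hence

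$$Z(b)\ge\tfrac14(1+t)^{u-2D}.$$

Harris's inequality and (4) give

$$Z(1/\beta)\,Z(b)\le Z(1)\,Z(b/\beta)\le(1+t)^{|\bar S|}(1+\theta t)^n\le(1+t)^{|\bar S|}e^{2\lambda}.$$

Since $|\bar S|-u+2D\le\kappa$, it follows that $e^{-\kappa t}Z(1/\beta)\le4e^{2\lambda}$.

We integrate this over $0<t\le D/n$. For $j\le2L$,

$$\int_0^{D/n}t^je^{-\kappa t}\,dt\ge\frac{j!}{2\kappa^{j+1}},$$

by Markov's inequality for a gamma variable of mean $(j+1)/\kappa\le D/(2n)$. Thus

$$\sum_{|I|\le2L}\frac{|I|!}{\kappa^{|I|}\beta(I)}\le\frac{8\kappa D}{n}e^{2\lambda}\le3De^{2\lambda}.$$

Finally, $\binom{|S|+j}j\ge(n/3-D)^j/j!=(\gamma\kappa)^j/j!$. This proves (5).

**Step 2.** For a world $x$ and a set $G$ of atoms, let

$$\mathcal S(x,G)=\{S\subseteq G:(x,S)\in\mathcal F,\ |G\setminus S|\le2L\}.$$

We show that

$$\sum_{S\in\mathcal S(x,G)}w(S,G)\,\beta_{x,S}(G\setminus S)\le2\Gamma. \tag{6}$$

Assume the family is nonempty, and fix an integer $v\ge0$. Order $G$ uniformly at random, and let $J$ be its first $2D$ elements. For $S\in\mathcal S(x,G)$ and a $v$-set $V\subseteq G\setminus S$, let $A(S,V)$ be the event that

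- $S\cup V$ is an initial segment of the order,
- $J\subseteq S$, and
- $x^S$ owns $(S\cup V)\setminus J$.

The first condition has probability

$$\binom{|G|}{|S|+v}^{-1}\ge\left(\frac{|S|}{2L}\right)^vw(S,G)\ge\left(\frac{2n}D\right)^vw(S,G).$$

Given the first, the second has probability $\prod_{i=1}^v\big(1-2D/(|S|+i)\big)\ge2^{-v}$. Given both, $J$ is uniform in $S$, so the third has probability $b_{x,S}(V)$. Therefore

$$\Pr[A(S,V)]\ge(2/\theta)^v\,w(S,G)\,b_{x,S}(V). \tag{7}$$

We claim that at most $\Gamma$ of these events occur together. If $A(S,V)$ occurs and $P=S\cup V$, then $x^S$ owns the cube

$$[x^S,P\setminus J]=[x^J,P\setminus J].$$

For a given order, the right side depends only on $P$. So $P$ determines the owner $x^S$, and hence $S$ and $V$. At most $2L+1\le D$ initial segments are eligible, which proves the claim for $\Gamma=D$.

Suppose now that $c=c_f$ and that $\mathcal F$ consists of claims of diamonds. Then all the owners $x^S$ have the same rank $f(x)$. The cubes $[x^J,P\setminus J]$ are nested. If two events occur, both owners are best in the larger cube, so they coincide. The two events then have the same $S$ and, since $v$ is fixed, the same $V$. This proves the claim for $\Gamma=1$.

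The right sides of (7) thus sum to at most $\Gamma$. Multiplying by $2^{-v}$ and summing over $v$ gives (6).

**Step 3.** Let each $(x,S)\in\mathcal F$ distribute one unit of mass by choosing $d$ uniformly from $\{L+1,\dots,2L\}$ and deleting a uniform $d$-subset from $S$. Let $\mu(x,F)$ be the mass received by $(x,F)$. Only owned pairs receive mass, and there are at most $3^n$ of them. By Cauchy–Schwarz,

$$|\mathcal F|^2\le3^n\sum_{x,F}\mu(x,F)^2. \tag{8}$$

Expand the squares. Consider an ordered pair $(x,S),(x,S')\in\mathcal F$, possibly equal, and put

$$G=S\cup S',\qquad p=|G\setminus S'|,\qquad q=|G\setminus S|.$$

A common subset $F$ is obtained by deleting some number $r$ of elements from $S\cap S'$. The pair therefore contributes

$$\frac1{L^2}\sum_r\frac{\binom{|S\cap S'|}r}{\binom{|S|}{p+r}\binom{|S'|}{q+r}}, \tag{9}$$

where $r\ge0$ and both $p+r$ and $q+r$ lie in $\{L+1,\dots,2L\}$. If this sum is nonempty, then $S,S'\in\mathcal S(x,G)$.

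Since $|S|-2L\ge n/4$ and $2L\le D/10$,

$$\binom{|S|}{p+r}\ge\left(\frac{2n}D\right)^r\binom{|S|}p,
\qquad
\frac{\binom{|G|}p}{\binom{|S|}p}\le\left(1+\frac{4q}n\right)^p\le e^{\lambda/25}.$$

Here $\binom{|G|}p=1/w(S',G)$, and the symmetric estimates hold for $S'$ and $q$. By (3), every term of (9) also satisfies

$$1\le\gamma^{(p+q)/2+r-L}\le2^r\gamma^{(p+q)/2}e^{-4\lambda}.$$

We now use $\binom{|S\cap S'|}r\le n^r/r!$ and

$$\sum_{r\ge0}\frac{(2n)^r}{r!}\left(\frac D{2n}\right)^{2r}=e^{\lambda/2}.$$

Since $2/25+1/2<1$, the contribution (9) is at most

$$L^{-2}e^{-3\lambda}\;w(S,G)\gamma^{q/2}\;w(S',G)\gamma^{p/2}.$$

Grouping the pairs by $x$ and $G$ gives

$$\sum_{x,F}\mu(x,F)^2\le\frac{e^{-3\lambda}}{L^2}\sum_{x,G}\Bigg(\sum_{S\in\mathcal S(x,G)}w(S,G)\gamma^{|G\setminus S|/2}\Bigg)^2.$$

By Cauchy–Schwarz and (6), each square on the right is at most

$$2\Gamma\sum_{S\in\mathcal S(x,G)}\frac{w(S,G)\,\gamma^{|G\setminus S|}}{\beta_{x,S}(G\setminus S)}.$$

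Summing first over $G$ for each $(x,S)$ and using (5), we obtain

$$\sum_{x,F}\mu(x,F)^2\le6\Gamma De^{-\lambda}|\mathcal F|/L^2.$$

Together with (8) and $L\ge D/21$, this proves the lemma. ∎

## 6. The number of Nixon diamonds

The dimension of a uniformly random cube is binomial with parameters $n$ and $1/3$. By Hoeffding's inequality,

$$\#\{C:|\dim C-n/3|\ge s\}\le2\cdot3^ne^{-2s^2/n}\qquad(s\ge0). \tag{10}$$

**Theorem 2** *The maximum number of Nixon diamonds of a real-valued WRF on $n$ atoms is $\Theta(3^n/\sqrt n)$. This order is attained by a quadratic network without hidden units.*

*Proof.* Example 4.1 gives the lower bound.

For the upper bound, let $m=\lceil\sqrt n\rceil$. For each integer $1\le a\le n^{1/7}$, consider the diamonds $C$ with

$$(a-1)m\le|\dim C-n/3|\le am.$$

Apply Section 5 with $D=am$, so that $\lambda\ge a^2$. Both claims of a diamond are defeats. Either one of them is confined, or each has an expansive rival.

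Since $H\le\sqrt n$, inequality (10) bounds the number $N$ in Lemma 3 by $O(3^ne^{-2(a-2)^2})$. Lemma 4 applies with $\Gamma=1$. The number of diamonds under consideration is therefore

$$O\!\left(\frac{3^n}{\sqrt n}\left(ae^{-2(a-2)^2}+e^{-a^2}\right)\right).$$

The sum over $a$ is $O(3^n/\sqrt n)$. By (10), the remaining dimensions contain only $3^ne^{-\Omega(n^{2/7})}$ cubes. ∎

## 7. Rational reasoners that no network implements

Let $R(n)$ be the number of rational reasoners on $n$ atoms.

**Theorem 3** *With $T_n=\Theta(3^n/\sqrt n)$ as in Example 4.1,*

$$T_n\log3\ \le\ \log R(n)\ =\ O\!\left(3^n\sqrt{\frac{\log n}n}\right).$$

*Proof.* Start with the reasoner of Example 4.1. At each diamond, independently select the bottom world, the top world, or both. We check that each of the $3^{T_n}$ resulting reasoners satisfies (R).

Suppose a proper subcube $C'\subset C$ contains a selected world of $C$, say the bottom. Then $C$ has at least as many atoms clamped to false as to true. The cube $C'$ is obtained by clamping further atoms to false. So the bottom is its only best world, and the top of $C$ is not in $C'$. This is (R). The case of the top is symmetric.

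For the upper bound, let $c$ be rational and take $D=\lceil\sqrt{n\ln n}\rceil$, so that $e^{-\lambda}\le1/n$. Its contested cubes are of three kinds.

1. *Cubes out of range.* There are $O(3^n/n^2)$ of these by (10).
2. *Cubes in range with two confined claims.* Each has a confined defeat, so there are $O(3^nD/n)$ of these by Lemma 3.
3. *Cubes in range with an expansive claim.* Choose an expansive claim $(y,S)$ by a fixed rule, and predict that $y^S$ owns the cube. If the prediction fails, $(y^S,S)$ is a defeat with an expansive rival. By Lemma 4 there are $O(3^n/n)$ failures.

Record the set of failed predictions. As a subset of the $3^n$ cubes of density $O(1/n)$, it costs $O(3^n\log n/n)$ bits. Also record the three-way outcome at each failure and at each cube of the first two kinds, in a fixed order of nondecreasing dimension. This costs $O(3^nD/n)$ bits.

The record determines $c$ by induction on dimension. Values in smaller dimensions determine whether a cube is contested, its kind, and its prediction. The record then gives the value of each contested cube, and Lemma 2 gives the others. ∎

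Theorems 1 and 3 show that the proportion of rational reasoners that are ranked is $2^{-\Omega(3^n/\sqrt n)}$. The obstruction is already visible on four atoms.

EXAMPLE **7.1** For $n=4$, the cubes `1**0`, `*1*0`, `*10*` and `1*0*` are diamonds of $f_0$, where a star marks a free atom. Decide the first in favor of its bottom and change nothing else. The result is rational, but a WRF implementing it would satisfy

$$f(1000)<f(1110)=f(0100)=f(1101)=f(1000).$$

This cycle has the same form as Geffner's example. The next theorem shows that such conflicts can force exponentially many wrong answers.

**Theorem 4** *For large $n$ there is a strict partial order on the worlds with two properties. First, selecting the minimal worlds of each cube gives a rational reasoner. Second, for every WRF there are at least $T_n/3$ clampings under which the WRF and this reasoner answer some atomic query differently.*

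*Proof.* Mark each diamond of $f_0$ independently with probability $1/2$. Put $x\prec y$ if $f_0(x)<f_0(y)$, or if $x$ and $y$ are the bottom and top of a marked diamond. In the second case $f_0(x)=f_0(y)$ and $|x|<n/2<|y|$, so two such relations cannot follow one another. Hence $\prec$ is a strict partial order.

Its reasoner selects the bottom of each marked diamond and otherwise agrees with $c_{f_0}$. It is rational by the proof of Theorem 3.

At each diamond of $f_0$, query the first free atom. The answer is "false" or "unknown", independently and with equal probabilities. By Hoeffding's inequality, a fixed reasoner matches at least $2T_n/3$ of these answers with probability at most $e^{-T_n/18}$. Theorem 1 gives $B(n)e^{-T_n/18}\to0$, so almost every marking works against all ranked reasoners at once. ∎

## 8. Related work

The WRF interpretation of networks, the three basic equivalences and the inference engine are from [Pinkas 91], which also reports Geffner's example. We know of no earlier estimates of the orders proved in Theorems 1–3.

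For unrestricted propositional evidence, rationality postulates characterize ranked reasoning ([Katsuno, Mendelzon 91], [Lehmann, Magidor 92]). It is known that this can fail in restricted languages and that an acyclicity postulate restores it ([Delgrande, Peppas, Woltran 18], [Falakh, Rudolph, Sauerwald 21]). The existence of rational but unranked reasoners is therefore not new. Our results measure the size of the gap for conjunctions of literals. Condition (R) is also the choice axiom of [Arrow 59], with cubes as the available menus.

The closest counting results concern unique sink orientations of the cube. Selecting the sink of every subcube gives a rational reasoner with no contested cube above dimension one. There are $n^{\Theta(2^n)}$ such orientations [Matoušek 06], far fewer than even $B(n)$. Making independent choices in a middle layer, as we do in Theorem 3, is a familiar device. It is used for cube orientations in [Develin 04].

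Theorem 1 can be read as an encoding bound for range minimum queries on the Boolean cube. Lower bounds for two-dimensional arrays appear in [Demaine, Landau, Weimann 09], where comparisons are likewise exposed by boxes with low opposite corners. Lemma 1 is modeled on the fact that an acyclic orientation of a graph is determined by its out-degrees. Corollary 3.1 extends the order of the lower bound of [Anthony et al. 17] from exact implementation to clamp-equivalence.

The bound $O(3^n/\sqrt n)$ is classical for prime implicants, which form an antichain of cubes [Chandra, Markowsky 78]. Theorem 2 obtains it for families that need not be antichains. The random ordering in Lemma 4 adapts the argument of [Lubell 66]. The encoding in Theorem 3 is in the spirit of the enumeration of monotone Boolean functions in [Kleitman 69].

## 9. Conclusions

When evidence is supplied only by clamping atoms, the behaviors of real-valued rankings carry asymptotically half as many bits as their preference orders. In the worst case, this loss saves no more than a constant factor in hidden units. A single ranking has at most $O(3^n/\sqrt n)$ Nixon diamonds, and a knowledge base that only asks its atoms to agree attains this order.

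The rationality postulates allow far more behaviors than rankings can produce. Geffner's obstruction is thus typical among rational reasoners for clamped evidence, and no choice of penalties or hidden units removes it.

Our bounds on $\log R(n)$ differ by a factor of order $\sqrt{\log n}$. The loss comes from Step 2 of Lemma 4, where the sharper estimate uses equality of ranks. We have not closed this gap, nor determined the best constant in Theorem 2.
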